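## LIMITS OF SUMS OF MONOTONE MAPPINGS WITHOUT A QUALIFICATION CONDITION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Given maximal monotone mappings $S$ and $T$ on a separable reflexive Banach space, we determine all maximal monotone limits of sums $S_n+T_n$, where $S_n$ and $T_n$ are maximal monotone and tend to $S$ and $T$. Convergence is in the graph-distance sense, which in finite dimensions is graphical convergence. Suppose first that the usual interiority condition on the domains holds up to a finite-dimensional subspace, as it always does in finite dimensions. The limits are then described by the hyperplanes that separate the domains, apart from one further family. This family comes from cancelling rotations and occurs only when the closed affine hull of the domains has even codimension. For all other pairs, every maximal monotone mapping is a limit of sums whose closures are maximal. For graphical convergence in infinite dimensions, every maximal monotone mapping is a limit, whatever $S$ and $T$ are. The corresponding problem for Mosco convergence of closed proper convex functions is also solved.

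### 1. INTRODUCTION

Let $X\neq\{0\}$ be a separable reflexive real Banach space with dual $X^*$. We identify a set-valued mapping $S:X\rightrightarrows X^*$ with its graph in $X\times X^*$, but $S+T$ always denotes the pointwise sum. Products carry the maximum norm, and $\mathbb B$ denotes a closed unit ball. The mapping $S$ is *monotone* if

$$\langle x-y,x^*-y^*\rangle\ge0\qquad\text{for all }(x,x^*),(y,y^*)\in S,$$

and *maximal monotone* if, in addition, no larger graph is monotone. The *normal cone mapping* $N_F$ of a closed affine set $F$ has the value $(F-F)^\perp$ on $F$ and is empty elsewhere.

Two kinds of convergence are in common use. *Graphical convergence*, written $S_n\xrightarrow{g}S$, is Painlevé–Kuratowski convergence of the graphs in the norm topology. *Graph-distance convergence* [2], written $S_n\xrightarrow{d}S$, means that

$$e(S^\rho,S_n)\to0\quad\text{and}\quad e(S_n^\rho,S)\to0\qquad\text{for all }\rho>0.$$

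Here $S^\rho=S\cap\rho\mathbb B$ and $e(A,B)=\sup_{a\in A}\operatorname{dist}(a,B)$, with $e(\emptyset,B)=0$. The second kind implies the first, and the two agree in finite dimensions. Our starting point is the following result from [7].

**Theorem 1.1** (Pennanen, Rockafellar and Théra). *Suppose that $X$ is finite-dimensional and that $S_n\xrightarrow{g}S$ and $T_n\xrightarrow{g}T$, all these mappings being maximal monotone. If*

$$0\in\operatorname{int}(\operatorname{dom}S-\operatorname{dom}T),\tag{1.1}$$

*then $S_n+T_n\xrightarrow{g}S+T$.*

An example in [7] shows that finite dimensionality cannot be dropped. For graph-distance convergence, sum theorems were obtained in Hilbert spaces by Attouch, Moudafi and Riahi [2] and by Pennanen, Revalski and Théra [6]. Penot and Zălinescu [8] treated reflexive spaces.

All of these results need a qualification condition. Condition (1.1) fails when the domains lie in a common hyperplane, when they merely touch, and typically when both mappings are differential operators. In such cases limits have been studied along particular approximations, notably in the theory of the variational sum [1, 4]. We ask instead what $S$ and $T$ say about the limit of $S_n+T_n$ when the approximations are arbitrary. In other words, we ask for the closure of the graph of addition. An analogous closure was studied by Sabot for linear symplectic reduction; see [13, Section 7].

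For maximal monotone $S$ and $T$, let $\Lambda(S,T)$ be the set of maximal monotone $R$ for which there are maximal monotone $S_n,T_n$ with

$$S_n\xrightarrow{d}S,\qquad T_n\xrightarrow{d}T,\qquad S_n+T_n\xrightarrow{d}R.\tag{1.2}$$

Hyperplanes are always closed and affine. A hyperplane *separates* two sets if they lie in opposite closed half-spaces determined by it. Both sets may lie in the hyperplane itself.

**Definition 1.2.** The pair $(S,T)$ has *finite defect* if

$$0\in\operatorname{int}(\operatorname{dom}S-\operatorname{dom}T+L)$$

for some finite-dimensional subspace $L$. A mapping $R$ lies *between* $S$ and $T$ if some hyperplane separates $\operatorname{dom}S$ from $\operatorname{dom}T\cup\operatorname{dom}R$, and some hyperplane separates $\operatorname{dom}T$ from $\operatorname{dom}S\cup\operatorname{dom}R$.

The defect is finite whenever $\dim X<\infty$ or one of the domains has an interior point. Throughout, $F$ denotes the closed affine hull of $\operatorname{dom}S\cup\operatorname{dom}T$, and $k$ its codimension. Finite defect implies $k<\infty$. The next two theorems describe $\Lambda(S,T)$ for every pair.

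**Theorem 1.3.** *Let $S,T,R$ be maximal monotone and let $(S,T)$ have finite defect.*

(a) *If no hyperplane separates $\operatorname{dom}S$ and $\operatorname{dom}T$, then $R\in\Lambda(S,T)$ if and only if $R=S+T$.*

(b) *If exactly one hyperplane $H$ separates them, then $R\in\Lambda(S,T)$ if and only if $\operatorname{dom}R\subset H$.*

(c) *If more than one hyperplane separates them, then $R\in\Lambda(S,T)$ if and only if at least one of the following holds:*

- (c1) *$R$ lies between $S$ and $T$;*
- (c2) *$k$ is even, and there are maximal monotone $S',T'$ such that*
$$R=S'+T',\qquad S=S'+N_F,\qquad T=T'+N_F.$$

*For each $R\in\Lambda(S,T)$, the sequences in (1.2) can be chosen so that every $S_n+T_n$ is maximal monotone.*

**Theorem 1.4.** *Let $S,T$ be maximal monotone and suppose that $(S,T)$ does not have finite defect. Then every maximal monotone $R$ belongs to $\Lambda(S,T)$. The sequences in (1.2) can be chosen so that the closure of every $S_n+T_n$ is maximal monotone.*

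Part (a) is the qualified case covered by [7, 8] and is included for completeness. In finite dimensions a nonempty graphical limit of maximal monotone mappings is maximal [10, Chapter 12]. Theorem 1.3 then lists all nonempty limits of maximal monotone sums.

The parity in (c2) is visible in the simplest example. Let $X=\mathbb R^m$ and $S=T=N_{\{0\}}$, so that $k=m$ and $S+T$ is maximal monotone. Domains of maximal monotone mappings on $\mathbb R^m$ are nearly convex [10, Chapter 12], so Theorem 1.3 gives

$$\Lambda(S,T)=\begin{cases}\{N_{\{0\}}\}&\text{if }m=1,\\ \text{all maximal monotone }R&\text{if }m\text{ is even},\\ \text{all maximal monotone }R\text{ with }0\notin\operatorname{int}\operatorname{dom}R&\text{if }m\ge3\text{ is odd}.\end{cases}$$

Thus two sequences tending to $N_{\{0\}}$ can have sums tending to the identity in $\mathbb R^2$ and $\mathbb R^4$, but not in $\mathbb R^3$.

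The two theorems also show that, when $\dim X\ge2$, no weakening of (1.1) identifies the limit.

**Corollary 1.5.** *If maximal monotone $S,T$ do not satisfy (1.1), there is a hyperplane $H$ such that $\Lambda(S,T)$ contains every maximal monotone mapping with domain in $H$.*

For graphical convergence in infinite dimensions, the limits of the summands impose no restriction at all, even when $S=T=0$.

**Theorem 1.6.** *Suppose that $\dim X=\infty$ and let $S,T,R$ be maximal monotone. There are everywhere defined maximal monotone $S_n,T_n$ such that $S_n\xrightarrow{g}S$, $T_n\xrightarrow{g}T$ and $S_n+T_n\xrightarrow{g}R$.*

The proof of Theorem 1.1 in [7] rests on showing that the two parts of a convergent sum stay bounded. Without (1.1) they need not. In Section 2 we show that, under finite defect and unless $R$ lies between $S$ and $T$, they become bounded after a skew affine mapping is transferred from one summand to the other. Section 3 constructs the limits and proves Theorem 1.3. The remaining results above are proved in Section 4, and Section 5 treats convex functions.

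### 2. BOUNDEDNESS UP TO SKEW MAPPINGS

In this section $S,T,R$ are maximal monotone. Let $V=X\times\mathbb R$ and write $\hat x=(x,1)$ for $x\in X$. We identify a continuous affine function $\ell$ on $X$ with the element of $V^*$ satisfying $\ell(\hat x)=\ell(x)$. Its linear part is denoted by $\nabla\ell$, so that $|\ell|=|\nabla\ell|+|\ell(\hat0)|$.

A *separator* is a nonzero $\ell\in V^*$ with $\ell\ge0$ on $\operatorname{dom}S$ and $\ell\le0$ on $\operatorname{dom}T$. Separators are nonconstant, and their zero sets are exactly the hyperplanes separating the domains. Put

$$C^\rho=\overline{\operatorname{co}}\operatorname{dom}S^\rho,\qquad D^\rho=\overline{\operatorname{co}}\operatorname{dom}T^\rho,$$

$$P^\rho=\operatorname{co}\big(\{0\}\cup\{\hat x\mid x\in C^\rho\}\cup\{-\hat x\mid x\in D^\rho\}\big).$$

These sets are convex and weakly compact, and they increase with $\rho$.

Finite defect is used through the next lemma. It is a form of the familiar compactness property of normals to compactly epi-Lipschitzian convex sets [3].

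**Lemma 2.1.** *Let $(S,T)$ have finite defect. Suppose that $\ell_n\in V^*$, $|\ell_n|=1$, and $\liminf_n\inf_{P^\rho}\ell_n\ge0$ for every $\rho$. Then a subsequence of $\{\ell_n\}$ converges weakly to a separator.*

*Proof.* We may assume that $\ell_n$ converges weakly. The limit has the required signs, so it remains to show that it is nonzero.

Take $L$ as in Definition 1.2. The closed sets $C^m-D^m+(L\cap m\mathbb B)$, $m\in\mathbb N$, cover a neighborhood of $0$. By Baire's theorem one of them contains a ball $z+\delta\mathbb B$.

Suppose that $\ell_n\to0$ weakly. Then $|\nabla\ell_n|\to1$, while $\nabla\ell_n\to0$ at $z$ and uniformly on $L\cap m\mathbb B$. The hypothesis gives $\liminf_n\inf_{C^m-D^m}\nabla\ell_n\ge0$. Hence

$$\liminf_n\big(\langle z,\nabla\ell_n\rangle-\delta|\nabla\ell_n|\big)\ge0,$$

a contradiction. $\square$

**Lemma 2.2.** *Let $(S,T)$ have finite defect, and suppose that no hyperplane separates $\operatorname{dom}S$ from $\operatorname{dom}T\cup\operatorname{dom}R$. Then there are $m\in\mathbb N$ and $y^1,\dots,y^m\in\operatorname{dom}R$ such that*

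$$m^{-1}\mathbb B\subset P^m-\operatorname{co}\{0,\hat y^1,\dots,\hat y^m\}.\tag{2.1}$$

*Proof.* Let $\{y^j\}$ be dense in $\operatorname{dom}R$. If (2.1) fails for every $m$, separation gives unit vectors $\ell_m\in V^*$ with $\ell_m\ge-1/m$ on its right side. In particular $\ell_m\ge-1/m$ on $P^m$, and $\ell_m(y^j)\le1/m$ for $j\le m$. Lemma 2.1 then yields a separator that is nonpositive on $\operatorname{dom}R$, contrary to the assumption. $\square$

Assume now that (1.2) holds. Define $P_n^\rho$ like $P^\rho$, using $S_n$ and $T_n$. Then

$$e(P^\rho,P_n^{\rho+1})\to0\qquad\text{for every }\rho.\tag{2.2}$$

A *lift* of $(y,r)\in R$ is a sequence $(y_n,a_n,b_n)$, defined for large $n$, such that

$$a_n\in S_n(y_n),\qquad b_n\in T_n(y_n),\qquad y_n\to y,\qquad a_n+b_n\to r.$$

Every point of $R$ has a lift. With a lift we associate the affine functions $\varphi_n(x)=\langle y_n-x,a_n\rangle$. By monotonicity,

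$$\begin{aligned}\varphi_n(x)&\ge\langle y_n-x,x^*\rangle&&\text{for }(x,x^*)\in S_n,\\ \varphi_n(x)&\le\langle y_n-x,a_n+b_n-x^*\rangle&&\text{for }(x,x^*)\in T_n.\end{aligned}\tag{2.3}$$

Consequently

$$\liminf_n\ \inf_{P_n^\rho}\varphi_n>-\infty\qquad\text{for every }\rho.\tag{2.4}$$

A mapping $A:X\to X^*$ is *skew* if $\langle x-y,Ax-Ay\rangle=0$ for all $x,y$.

**Theorem 2.3.** *Suppose that (1.2) holds, that $(S,T)$ has finite defect, and that $R$ does not lie between $S$ and $T$. Then $k$ is even, and there are continuous skew affine mappings $A_n$ with the following properties.*

(i) *For every lift $(y_n,a_n,b_n)$, the sequence $a_n-A_ny_n$ is bounded.*

(ii) *If $(x_n,x_n^*)\in S_n$ converges, or if $(x_n,x_n^*)\in T_n$ converges, then $A_nx_n$ is bounded and its weak cluster points belong to $(F-F)^\perp$.*

*Proof.* Interchanging $S$ and $T$ only changes the sign of $A_n$. We may therefore assume that Lemma 2.2 applies.

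We shall calculate with sequences, usually suppressing the index $n$. The word "bounded" and the symbols $O(1)$ and $\to$ refer to $n\to\infty$, and finitely many terms may always be ignored. We use three families of sequences.

- $\mathcal P$ consists of the sequences $p$ in $V$ for which there is a $\rho$ with $p_n\in\rho P_n^\rho$ for all large $n$.
- $\mathcal N_+$ consists of the finite sums of sequences $\lambda_n(\hat y_n,\varphi_n)$, where $\lambda_n\ge0$ is bounded and $(\hat y_n,\varphi_n)$ comes from a lift.
- $\mathcal N=\mathcal N_+-\mathcal N_+$.

The elements of $\mathcal P$ are bounded, as are the first components of the elements of $\mathcal N$.

*Step 1: three basic facts.*

(A) If $(v,\psi)\in\mathcal N_+$ and $p\in\mathcal P$, then $\psi(p)$ is bounded below.

(B) If $(v,\psi),(v',\psi')\in\mathcal N$, then $\psi(v')+\psi'(v)$ is bounded.

(C) Every bounded sequence in $V$ can be written as $p-v$ with $p\in\mathcal P$ and $(v,\psi)\in\mathcal N_+$.

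Fact (A) follows from (2.4). By bilinearity, (B) need only be checked for two lifts. For these,

$$\varphi(y')+\varphi'(y)=\langle y-y',a-a'\rangle,$$

which lies between $0$ and $\langle y-y',(a+b)-(a'+b')\rangle$.

For (C), choose lifts with $y_n^j\to y^j$ for the points in (2.1). Comparing support functions and using (2.2), we obtain for large $n$

$$(2m)^{-1}\mathbb B\subset P_n^{m+1}-\operatorname{co}\{0,\hat y_n^1,\dots,\hat y_n^m\},$$

since the right side is closed and convex. Scaling gives (C).

*Step 2: two-sided bounds.* Suppose that $(v,\psi)\in\mathcal N_+$ and $v\in\mathcal P$. Choose unit vectors $w$ with $\psi(w)=-|\psi|$. By (C), $w=p-v'$ with $p\in\mathcal P$ and $(v',\psi')\in\mathcal N_+$. By (B),

$$-|\psi|=\psi(p)-\psi(v')=\psi(p)+\psi'(v)+O(1).$$

The right side is bounded below by (A), so $\psi$ is bounded.

For an arbitrary $(v,\psi)\in\mathcal N_+$, fact (C) supplies $(v',\psi')\in\mathcal N_+$ with $v+v'\in\mathcal P$. We have therefore proved:

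(D) For every $(v,\psi)\in\mathcal N_+$ there is $(v',\psi')\in\mathcal N_+$ such that $\psi+\psi'$ is bounded.

Applying (A) to both $\psi$ and $\psi'$, and then taking differences, gives:

(E) If $(v,\psi)\in\mathcal N$ and $p\in\mathcal P$, then $\psi(p)$ is bounded.

*Step 3: a test for boundedness.* Let $U$ be the closed span of $\bigcup_\rho P^\rho$. Its annihilator $U^\perp$ consists of the affine functions vanishing on $F$, so $U$ has codimension $k$ in $V$. By (2.1) there are $z^1,\dots,z^k\in\operatorname{dom}R$ such that the $\hat z^i$ form a basis of $V/U$. Choose a lift over each $z^i$ and call the associated pair $(v^i,\varphi^i)$. Thus $v^i\to\hat z^i$. We claim:

(F) A sequence $\chi$ in $V^*$ is bounded if $\chi(p)$ is bounded for every $p\in\mathcal P$ and $\chi(v^i)$ is bounded for $i=1,\dots,k$.

Indeed, choosing $p_n$ to maximize $|\chi_n(\cdot)|$ on $P_n^\rho$ shows that these maxima are bounded for each $\rho$. Suppose that $|\chi_n|\to\infty$ along a subsequence. By (2.2), $\chi_n/|\chi_n|$ then tends to zero uniformly on each $P^\rho$. It also tends to zero at each $\hat z^i$. Lemma 2.1 gives a nonzero functional vanishing on $U$ and at every $\hat z^i$, which is impossible.

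If $k=0$, then (E) and (F) prove the theorem with $A_n=0$. Assume from now on that $k\ge1$.

*Step 4: bounded pairs approach $U$.* We claim:

(G) If $(v,\psi)\in\mathcal N$ and $\psi$ is bounded, then $\ell(v)\to0$ for every $\ell\in U^\perp$.

Write $(v,\psi)$ as a difference of two elements of $\mathcal N_+$. By (D), we can add the same element of $\mathcal N_+$ to both so that both second components become bounded. It is thus enough to consider $(v,\psi)\in\mathcal N_+$.

Fix $(x,x^*)\in S$ and take $(x_n,x_n^*)\in S_n$ converging to it. The affine functions $\theta_n=\langle\,\cdot-x_n,x_n^*\rangle$ converge in norm to $\theta=\langle\,\cdot-x,x^*\rangle$. Taking nonnegative combinations in (2.3) gives $\theta_n(v_n)\le\psi_n(\hat x_n)$. Hence

$$\limsup_n\theta(v_n)\le|\hat x|\sup_n|\psi_n|.$$

Maximality gives $S=S+N_F$. We may therefore replace $x^*$ by $x^*+t\nabla\ell$, and so $\theta$ by $\theta+t\ell$, for any $t\in\mathbb R$. The right side does not depend on $t$, and $v$ is bounded. It follows that $\ell(v)\to0$.

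*Step 5: parity.* Define skew-symmetric $k\times k$ matrices $M=M_n$ by

$$M_{ij}=\tfrac12\big(\varphi^j(v^i)-\varphi^i(v^j)\big).$$

By (B),

$$\varphi^j(v^i)=M_{ij}+O(1).\tag{2.5}$$

Let $c$ be a bounded sequence in $\mathbb R^k$ such that $Mc$ is bounded, and put $(v,\psi)=\sum_jc_j(v^j,\varphi^j)\in\mathcal N$. Each $\psi(v^i)$ is bounded by (2.5), so $\psi$ is bounded by (E) and (F). Applying (G) to the basis of $U^\perp$ dual to the $\hat z^i$, we find that $c\to0$.

It follows that the smallest singular value of $M$ tends to infinity. Otherwise we could take unit vectors $c_n$ with $M_nc_n$ bounded along a subsequence, and $c_n=0$ for the remaining $n$. Thus $M$ is eventually invertible and $M^{-1}\to0$. An invertible skew-symmetric matrix has even order, so $k$ is even.

*Step 6: the mappings $A_n$.* Define sequences of linear maps $\Phi,\Gamma:V\to\mathbb R^k$ and of bilinear forms $\omega$ on $V$ by

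$$\Phi w=(\varphi^1(w),\dots,\varphi^k(w)),\qquad\Gamma=M^{-1}\Phi,\qquad\omega(w,w')=\Phi w\cdot\Gamma w'.$$

The forms $\omega$ are skew-symmetric because $M^{-1}$ is.

For $p\in\mathcal P$, fact (E) shows that $\Phi p$ is bounded, and hence $\Gamma p\to0$. By (2.5), $\Gamma v^i$ tends to minus the $i$th unit vector. Applying (F) to the components of $\Gamma$, we conclude that $\Gamma$ is bounded. Therefore

$$\omega(p,\cdot)\text{ is bounded and }\omega(p,p')\to0\qquad\text{for }p,p'\in\mathcal P.\tag{2.6}$$

Given $(v,\psi)\in\mathcal N$, put $\chi=\psi-\omega(v,\cdot)=\psi+\omega(\cdot,v)$. For $p\in\mathcal P$, the sequence $\chi(p)$ is bounded by (E) and (2.6). By (2.5) and (B),

$$\chi(v^i)=\psi(v^i)+(M\Gamma v)_i+O(1)=\psi(v^i)+\varphi^i(v)+O(1)=O(1).$$

Thus $\chi$ is bounded by (F).

Set $A_ny=-\nabla\omega_n(\hat y,\cdot)$. This mapping is continuous and affine. It satisfies $\langle y-x,A_ny\rangle=\omega_n(\hat y,\hat x)$, so it is skew. For a lift,

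$$a_n-A_ny_n=-\nabla\big(\varphi_n-\omega_n(\hat y_n,\cdot)\big),$$

and (i) follows.

In the situation of (ii), either $\{\hat x_n\}$ or $\{-\hat x_n\}$ belongs to $\mathcal P$. Hence $A_nx_n$ is bounded by (2.6). Let $x=\lim x_n$, which lies in $F$. Any $x'\in\operatorname{dom}S\cup\operatorname{dom}T$ is the limit of a sequence $x_n'$ of the same kind, and (2.6) gives $\langle x_n-x_n',A_nx_n\rangle\to0$. Thus $\langle x-x',A_nx_n\rangle\to0$. The vectors $x-x'$ span a dense subspace of $F-F$, which proves (ii). $\square$

### 3. LIMITS OF SUMS

We recall some classical facts. They go back to Rockafellar [9]; for (iii) with an arbitrary reflexive norm see [11, Section 10], and for (ii) see also [14, Chapter 32].

**Theorem 3.1.** *Let $S,T$ be maximal monotone mappings on a reflexive Banach space.*

(i) *If $\operatorname{dom}S\cap\operatorname{int}\operatorname{dom}T\ne\emptyset$, then $S+T$ is maximal monotone.*

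(ii) *If $\operatorname{dom}S$ is bounded, then $S$ is surjective.*

(iii) *For every $(u,u^*)$ there are $(x,x^*)\in S$ and $d\ge0$ such that*

$$|x-u|=|x^*-u^*|=d,\qquad\langle x-u,x^*-u^*\rangle=-d^2.\tag{3.1}$$

One standard consequence is that a nonempty bounded monotone set has an everywhere defined maximal monotone extension. To see this, take any maximal monotone extension $G$ and a closed ball $B\subset X^*$ whose interior contains the range of the original set. With $N_B$ the normal cone mapping of $B$, the mapping $(G^{-1}+N_B)^{-1}$ has the required properties by (i) and (ii).

Another is that only half of the definition of convergence needs checking.

**Lemma 3.2.** *Let $S$ be maximal monotone and let $S_n$ be monotone. If $e(S^\rho,S_n)\to0$ for every $\rho$, then $S_n\xrightarrow{d}S$. If $\operatorname{dist}(p,S_n)\to0$ for every $p\in S$, then $S_n\xrightarrow{g}S$.*

*Proof.* Take $\rho$ with $S^\rho\ne\emptyset$. Given $(u,u^*)\in S_n^\rho$, choose $(x,x^*)\in S$ as in (3.1). Monotonicity between $(x,x^*)$ and a point of $S^\rho$ gives $0\le-d^2+4\rho d+4\rho^2$. Hence $d\le5\rho$ and $(x,x^*)\in S^{6\rho}$.

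If a point of $S_n$ is within $\epsilon$ of $(x,x^*)$, monotonicity between that point and $(u,u^*)$ gives $0\le-d^2+2\epsilon d+\epsilon^2$, so $d\le3\epsilon$. Therefore $e(S_n^\rho,S)\le3e(S^{6\rho},S_n)$, which proves the first assertion.

For the second, every strong cluster point of points of $S_n$ is monotonically related to $S$, and so belongs to $S$. $\square$

To prove $R\in\Lambda(S,T)$ it now suffices to find, for all large $\rho$ and all $\epsilon>0$, maximal monotone $\tilde S,\tilde T$ with

$$e(S^\rho,\tilde S)\le\epsilon,\qquad e(T^\rho,\tilde T)\le\epsilon,\qquad e(R^\rho,\tilde S+\tilde T)\le\epsilon.\tag{3.2}$$

The next lemma inserts a prescribed sum between two given graphs.

**Lemma 3.3.** *Let $S_0,T_0,R_0$ be monotone, with $S_0,T_0\subset\sigma\mathbb B$. Let $\ell_y$, $y\in\operatorname{dom}R_0$, be continuous affine functions such that $\ell_y(y')+\ell_{y'}(y)=0$ for all $y,y'\in\operatorname{dom}R_0$. Suppose that for every $(y,r)\in R_0$,*

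$$\ell_y\ge\mu(y,r)\ \text{ on }\operatorname{dom}S_0,\qquad\ell_y\le-\mu(y,r)\ \text{ on }\operatorname{dom}T_0,$$

*where $\mu(y,r)=(\sigma+|y|)(\sigma+|r|)$. Then*

$$S_1=S_0\cup\{(y,r-\nabla\ell_y)\mid(y,r)\in R_0\},\qquad T_1=T_0\cup\{(y,\nabla\ell_y)\mid y\in\operatorname{dom}R_0\}$$

*are monotone, and $R_0\subset S_1+T_1$.*

*Proof.* Since $\ell_y(y)=0$, we have $\ell_y(x)=\langle x-y,\nabla\ell_y\rangle$. It follows that $\langle y-y',\nabla\ell_y-\nabla\ell_{y'}\rangle=0$, so each of the two added sets is monotone.

Let $(y,r)\in R_0$. For $(x,x^*)\in S_0$,

$$\langle y-x,r-\nabla\ell_y-x^*\rangle=\ell_y(x)+\langle y-x,r-x^*\rangle\ge0.$$

For $(x,x^*)\in T_0$,

$$\langle y-x,\nabla\ell_y-x^*\rangle=-\ell_y(x)-\langle y-x,x^*\rangle\ge0.$$

The inclusion $R_0\subset S_1+T_1$ is immediate. $\square$

**Lemma 3.4.** *Let $S_0,T_0,R_0$ be nonempty bounded monotone sets. Let $\ell_1,\ell_2$ be continuous affine functions, both nonnegative on $\operatorname{dom}S_0$ and nonpositive on $\operatorname{dom}T_0$. Suppose that*

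$$\ell_1\le0\le\ell_2\ \text{ on }\operatorname{dom}R_0,\qquad0\notin\operatorname{co}\{\nabla\ell_1,\nabla\ell_2\}.$$

*Then for every $\epsilon>0$ there are everywhere defined maximal monotone $\tilde S,\tilde T$ with*

$$e(S_0,\tilde S)\le\epsilon,\qquad e(T_0,\tilde T)\le\epsilon,\qquad R_0\subset\tilde S+\tilde T.$$

*Proof.* Choose $u\in\epsilon\mathbb B$ and $\delta>0$ with $\langle u,\nabla\ell_i\rangle\ge2\delta$ for $i=1,2$. Translate $S_0$ by $(u,0)$ and $T_0$ by $(-u,0)$, and put $m_1=\ell_1-\delta$, $m_2=\ell_2+\delta$.

Both $m_i$ are at least $\delta$ on the new $\operatorname{dom}S_0$ and at most $-\delta$ on the new $\operatorname{dom}T_0$. On $\operatorname{dom}R_0$ we have $m_1\le-\delta$ and $m_2\ge\delta$. For $t>0$ and $y\in\operatorname{dom}R_0$, define

$$\ell_y=t\big(m_2(y)m_1-m_1(y)m_2\big).$$

Then $\ell_y(y')+\ell_{y'}(y)=0$. Moreover, $\ell_y\ge2t\delta^2$ on $\operatorname{dom}S_0$ and $\ell_y\le-2t\delta^2$ on $\operatorname{dom}T_0$.

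Lemma 3.3 applies when $t$ is large. The sets it produces are bounded, so they have everywhere defined maximal monotone extensions. $\square$

The limits in (c2) need a different construction, in which the constraint $x\in F$ is enforced by a fast rotation around $F$.

**Lemma 3.5.** *Let $\pi:X\to\mathbb R^k$ be a continuous linear surjection with kernel $F$, and let $Q$ be a skew-symmetric orthogonal $k\times k$ matrix. Suppose that $S'$ and $S=S'+N_F$ are maximal monotone and that $0\in\operatorname{int}\operatorname{co}\pi(\operatorname{dom}S')$. Then the mappings $S_n=S'+n\pi^*Q\pi$ are maximal monotone and $S_n\xrightarrow{d}S$.*

*Proof.* Maximality follows from Theorem 3.1(i). Give $\mathbb R^k$ its Euclidean norm, and choose finitely many $(y^i,a^i)\in S'$ such that $\operatorname{co}\{\pi y^i\}$ is a neighborhood of $0$. Fix $\rho$ and let $(x,x^*)\in S^\rho$. Below, $c$ denotes various constants independent of $n$ and $(x,x^*)$.

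We have $\pi x=0$ and $x^*-\pi^*h\in S'(x)$ for some $h\in\mathbb R^k$. Monotonicity gives

$$-\pi y^i\cdot h\le\langle x-y^i,x^*-a^i\rangle\le c$$

for every $i$, so $|h|\le c$.

By Theorem 3.1(iii), there is $(u,u^*)\in S_n$ satisfying (3.1). Put $g=nQ\pi u$. Then $u^*-\pi^*g\in S'(u)$ and $\pi u\cdot g=0$. Hence

$$-\pi y^i\cdot g\le\langle u-y^i,u^*-a^i\rangle\le-d^2+c(1+d).$$

The right side has an upper bound independent of $d$. It follows that $|g|\le c$, that is, $|\pi u|\le c/n$. Finally,

$$0\le\langle u-x,(u^*-\pi^*g)-(x^*-\pi^*h)\rangle=-d^2+\pi u\cdot h,$$

so $d^2\le c/n$. Lemma 3.2 completes the proof. $\square$

*Proof of Theorem 1.3.* **Necessity.** Assume (1.2). We first show that (c2) holds whenever $R$ does not lie between $S$ and $T$.

Theorem 2.3 shows that $k$ is even and provides the mappings $A_n$. Fix a free ultrafilter on $\mathbb N$. Let $S''$ be the set of pairs $(x,x^*)$ for which there is a bounded sequence $(x_n,x_n^*)\in S_n-A_n$ with $x_n\to x$ in norm and $x_n^*\to x^*$ weakly along the ultrafilter. Define $T''$ in the same way from $T_n+A_n$. Both sets are monotone, since the $A_n$ are skew and the pairing passes to such limits.

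Let $S',T'$ be maximal monotone extensions of $S'',T''$. Parts (i) and (ii) of Theorem 2.3 give

$$R\subset S'+T',\qquad S\subset S'+N_F,\qquad T\subset T'+N_F.$$

The right sides are monotone and the left sides are maximal. All three inclusions are therefore equalities, and (c2) holds.

This proves necessity in (c). In case (a) no mapping lies between $S$ and $T$. Also $F=X$, since a hyperplane containing $F$ would separate the domains. Thus (c2) holds and reads $R=S+T$.

In case (b), take a lift of any $(y,r)\in R$. Suppose first that $a_n$ has a bounded subsequence, with weak cluster point $a$. Then $(y,a)$ and $(y,r-a)$ are monotonically related to $S$ and $T$, respectively. Hence $y\in\operatorname{dom}S\cap\operatorname{dom}T\subset H$.

Otherwise $|\varphi_n|\to\infty$. By (2.2) and (2.4), Lemma 2.1 applies to $\varphi_n/|\varphi_n|$. Since $\varphi_n(y_n)=0$, the resulting separator vanishes at $y$. Its zero set is $H$, so again $y\in H$.

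**Sufficiency.** In case (a), use constant sequences. In case (b), apply Lemma 3.4 to $S^\rho,T^\rho,R^\rho$, with $\ell_1=\ell_2$ a separator. This gives (3.2).

Now consider case (c) and assume (c1). There are separators $\ell_1,\ell_2$ with $\ell_1\le0\le\ell_2$ on $\operatorname{dom}R$. If $0\notin\operatorname{co}\{\nabla\ell_1,\nabla\ell_2\}$, Lemma 3.4 again gives (3.2).

Otherwise a combination of $\ell_1$ and $\ell_2$ with positive coefficients is constant. Its signs on the two domains force the constant to be zero. Hence $\ell=\ell_2$ vanishes on $F$.

Let $\ell_3$ be a separator whose zero set differs from that of $\ell$. Then $\nabla\ell_3$ and $\nabla\ell$ are linearly independent: if $\ell_3-s\ell$ were constant, the same sign argument would make it zero. Translate $R^\rho$ by $(u,0)$, where $|u|\le\epsilon$ and $\langle u,\nabla\ell\rangle>0$, and call the result $R_0$. On the bounded set $\operatorname{dom}R_0$, the function $\ell$ has a positive lower bound. For small $t>0$, Lemma 3.4 therefore applies to $S^\rho,T^\rho,R_0$ with the functions $t\ell_3-\ell$ and $t\ell_3+\ell$. This gives (3.2).

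Finally, assume that (c2) holds and (c1) does not. If $k=0$, then $R=S+T$ and constant sequences suffice. If $k>0$, translate so that $0\in F$ and choose $\pi$ as in Lemma 3.5. A matrix $Q$ as in that lemma exists because $k$ is even.

We have $0\in\operatorname{int}\operatorname{co}\pi(\operatorname{dom}R)$. Otherwise some nonzero linear function $\ell$ would vanish on $F$ and be nonnegative on $\operatorname{dom}R$, and the separators $-\ell,\ell$ would give (c1). Since $\operatorname{dom}R=\operatorname{dom}S'\cap\operatorname{dom}T'$, Lemma 3.5 applies to $S'$ with $Q$ and to $T'$ with $-Q$. Thus

$$S_n=S'+n\pi^*Q\pi\xrightarrow{d}S,\qquad T_n=T'-n\pi^*Q\pi\xrightarrow{d}T,\qquad S_n+T_n=R.$$

In each construction, either $S_n+T_n=R$ or both summands are everywhere defined. The last assertion of the theorem follows from Theorem 3.1(i). $\square$

### 4. ARBITRARY LIMITS IN INFINITE DIMENSIONS

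We need to pass from the convex sets $C^\rho,D^\rho$ back to the domains. For a maximal monotone mapping $G$ on a reflexive space $E$, the *Fitzpatrick function*

$$(z,z^*)\mapsto\sup_{(w,w^*)\in G}\big\{\langle z,w^*\rangle+\langle w,z^*\rangle-\langle w,w^*\rangle\big\}$$

is closed and convex, and it agrees with the pairing on $G$. Let $\Delta(G)$ be the projection of its effective domain onto $E$. The following is contained in [12].

**Theorem 4.1** (Simons and Zălinescu). *If $G_1,G_2$ are maximal monotone on a reflexive Banach space and $0\in\operatorname{int}(\Delta(G_1)-\Delta(G_2))$, then $G_1+G_2$ is maximal monotone. In particular, their domains intersect.*

**Lemma 4.2.** *For maximal monotone $S,T$, every $\rho>0$ and every finite-dimensional subspace $L$,*

$$\operatorname{int}(C^\rho-D^\rho+L)\subset\operatorname{dom}S-\operatorname{dom}T+L.$$

*Proof.* Let $z$ belong to the left side and put $W=\{(x,x')\mid x-x'\in z+L\}$. Then $0\in\operatorname{int}(C^\rho\times D^\rho-W)$.

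The mappings $G_1(x,x')=S(x)\times T(x')$ and $G_2=N_W$ are maximal monotone on $X\times X$. The Fitzpatrick function of $G_1$ is at most $2\rho^2$ on $\overline{\operatorname{co}}(S^\rho\times T^\rho)$. This weakly compact set projects onto $C^\rho\times D^\rho$, so $C^\rho\times D^\rho\subset\Delta(G_1)$. Also $W\subset\Delta(G_2)$. By Theorem 4.1, $\operatorname{dom}S\times\operatorname{dom}T$ meets $W$. $\square$

*Proof of Theorem 1.4.* An equivalent norm does not change the convergence. We may thus assume that $X$ and $X^*$ are locally uniformly convex [14, Chapter 32]. Let $J$ be the duality mapping. Fix $\epsilon>0$ and $\rho$ such that $S^\rho,T^\rho$ are nonempty, and let $\lambda=\epsilon/\rho$.

The Yosida approximation $R_\lambda=(R^{-1}+\lambda J^{-1})^{-1}$ is maximal monotone, single-valued and everywhere defined. It is also continuous. Indeed, if $y_n\to y$, then $r_n=R_\lambda y_n$ and $r=R_\lambda y$ satisfy

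$$\lambda(|r_n|-|r|)^2\le\lambda\langle J^{-1}r_n-J^{-1}r,r_n-r\rangle\le\langle y_n-y,r_n-r\rangle.$$

So $r_n$ is bounded and the middle term tends to zero. Local uniform convexity then gives $r_n\to r$. Moreover $e(R^\rho,R_\lambda)\le\epsilon$, since $(y+\lambda J^{-1}r,r)\in R_\lambda$ whenever $(y,r)\in R$.

For every finite-dimensional subspace $L$,

$$\operatorname{int}(C^\rho-D^\rho+L)=\emptyset.\tag{4.1}$$

Otherwise Lemma 4.2 would give an interior point of $\operatorname{dom}S-\operatorname{dom}T+L$, and adjoining it to $L$ would show that the defect is finite.

In particular, there is $u\in\epsilon\mathbb B$ such that $C=C^\rho+u$ and $D=D^\rho$ are disjoint. The convex weakly compact set

$$K=\operatorname{co}\big(\{\hat x\mid x\in C\}\cup\{-\hat x\mid x\in D\}\big)$$

then does not contain $0$.

We claim that $Z(E)=E+\mathbb RK$ is meager in $V$ for every finite-dimensional subspace $E\subset V$. It is covered by the nonzero integer multiples of the closed set $E+\operatorname{co}(K\cup\{0\})$, so it suffices to show that this set has empty interior. Fix $x_0\in C$ and $x_0'\in D$. By convexity,

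$$sx-tx'\in C-D+\operatorname{span}\{x_0,x_0'\}\qquad\text{for }x\in C,\ x'\in D,\ s,t\in[0,1].$$

The projection of $E+\operatorname{co}(K\cup\{0\})$ onto $X$ therefore lies in a set $C^\rho-D^\rho+L$ with $\dim L<\infty$. The projection is an open map, so (4.1) proves the claim. Since $Z(E)$ is invariant under scalar multiplication, the set $\{y\mid\hat y\notin Z(E)\}$ is dense in $X$.

Enumerate a countable base of nonempty open sets of $X$. Starting with $E_0=\{0\}$, choose $y_j$ in the $j$th of these sets so that $\hat y_j\notin Z(E_{j-1})$, and put $E_j=E_{j-1}+\mathbb R\hat y_j$. The points $y_j$ are dense, the $\hat y_j$ are linearly independent, and by induction $E_j\cap K=\emptyset$. Separation gives $\eta_j\in V^*$ with $\eta_j=0$ on $E_j$ and $\eta_j\ge1$ on $K$.

We now define affine functions $\ell_j$ recursively. By linear independence there is $\theta_j\in V^*$ with

$$\theta_j(y_j)=0,\qquad\theta_j(y_i)=-\ell_i(y_j)\quad\text{for }i<j.$$

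Put $\sigma=\rho+\epsilon$ and $\ell_j=\theta_j+t_j\eta_j$, where $t_j$ is so large that

$$\ell_j\ge(\sigma+|y_j|)(\sigma+|R_\lambda y_j|)\quad\text{on }K.$$

Then $\ell_i(y_j)+\ell_j(y_i)=0$ for all $i,j$.

Lemma 3.3 applies to the translate $S_0$ of $S^\rho$ by $(u,0)$, to $T_0=T^\rho$, and to $R_0=\{(y_j,R_\lambda y_j)\mid j\in\mathbb N\}$. Let $\tilde S,\tilde T$ be maximal monotone extensions of the resulting sets. By continuity, $R_0$ is dense in $R_\lambda$. The closure of $\tilde S+\tilde T$ is thus a monotone set containing $R_\lambda$, so it equals $R_\lambda$. This proves (3.2) and the assertion about closures. $\square$

*Proof of Corollary 1.5.* By Theorem 1.4 we may assume finite defect. Lemma 4.2 with $L=\{0\}$ shows that $0\notin\operatorname{int}(C^m-D^m)$ for every $m$. Hence $C^m$ is disjoint from a translate of $D^m$ by a vector of norm at most $1/m$.

For large $m$, separating these two sets gives a unit vector $\ell_m\in V^*$ with $\ell_m\ge-1/m$ on $P^m$. Lemma 2.1 yields a separator $\ell$. Let $H$ be its zero set. If $\operatorname{dom}R\subset H$, Lemma 3.4 with $\ell_1=\ell_2=\ell$ gives (3.2). $\square$

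*Proof of Theorem 1.6.* Since $X\times X^*$ is separable, we can choose a dense sequence in each of $S,T,R$. For given $n$, let $S_0,T_0,R_0$ consist of the first $n$ terms of these sequences. As $\dim X=\infty$, some nonzero $\ell\in X^*$ vanishes on all three finite domains.

Apply Lemma 3.4 with $\ell_1=\ell_2=\ell$ and $\epsilon=1/n$, and call the resulting mappings $S_n,T_n$. The second assertion of Lemma 3.2 gives all three graphical limits. $\square$

### 5. EPI-LIMITS OF SUMS OF CONVEX FUNCTIONS

For closed proper convex functions, *Mosco convergence* $f_n\xrightarrow{M}f$ means that for every $x$:

(i) $\liminf_nf_n(x_n)\ge f(x)$ whenever $x_n\to x$ weakly;

(ii) $\limsup_nf_n(x_n)\le f(x)$ for some sequence $x_n\to x$ in norm.

In finite dimensions this is epi-convergence, and the following was proved in [5].

**Theorem 5.1** (McLinden and Bergstrom). *Let $\dim X<\infty$, and let $f_n\xrightarrow{M}f$ and $g_n\xrightarrow{M}g$, all these functions being closed, proper and convex. If $0\in\operatorname{int}(\operatorname{dom}f-\operatorname{dom}g)$, then $f_n+g_n\xrightarrow{M}f+g$.*

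In the remaining cases the only restriction on a proper limit is an inequality. Parity plays no role.

**Theorem 5.2.** *Let $f,g,h$ be closed proper convex functions on $X$. Suppose that $\dim X=\infty$, or that $\dim X<\infty$ and $0\notin\operatorname{int}(\operatorname{dom}f-\operatorname{dom}g)$. There are closed proper convex $f_n,g_n$ with*

$$f_n\xrightarrow{M}f,\qquad g_n\xrightarrow{M}g,\qquad f_n+g_n\xrightarrow{M}h$$

*if and only if $h\ge f+g$. In that case $f_n$ and $g_n$ can be taken finite and Lipschitz continuous.*

*Proof.* For necessity, apply (i) for $f_n$ and $g_n$ to a sequence given by (ii) for $f_n+g_n$.

Assume that $h\ge f+g$, and choose a dense sequence in each of the three epigraphs. For each $n$ there is a continuous affine $\ell_n$ with $|\nabla\ell_n|=1$ such that, at the first $n$ chosen points $(x,\alpha)$ of each epigraph,

$$\ell_n(x)\ge0\ \text{ for }\operatorname{epi}f,\qquad\ell_n(x)\le0\ \text{ for }\operatorname{epi}g,\qquad\ell_n(x)=0\ \text{ for }\operatorname{epi}h.$$

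In infinite dimensions, take $\ell_n$ vanishing at all these $x$. In finite dimensions, use a function separating $\operatorname{dom}f$ and $\operatorname{dom}g$. It vanishes on $\operatorname{dom}h$, since $\operatorname{dom}h\subset\operatorname{dom}f\cap\operatorname{dom}g$. Choose unit vectors $u_n$ with $\langle u_n,\nabla\ell_n\rangle=1$.

For large $n$, the envelopes $\bar f_n(x)=\inf_z\{f(z)+n|x-z|\}$ are finite, convex and $n$-Lipschitz, and they increase to $f$. Define $\bar g_n,\bar h_n$ likewise, and put

$$f_n=\max\{\bar f_n,\,-n^3\ell_n\},\qquad g_n=\max\{\bar g_n,\ \bar h_n+n^3\ell_n\}.$$

Then $f_n\ge\bar f_n$, $g_n\ge\bar g_n$ and $f_n+g_n\ge\bar h_n$. The envelopes are weakly lower semicontinuous and increase with $n$, so (i) holds for all three sequences.

By density, (ii) will follow if, for each chosen point $(x,\alpha)$, we find $x_n\to x$ along which the corresponding functions have upper limit at most $\alpha$. We take $x_n=x+t_nn^{-3}u_n$ with $t_n=O(n)$. Passing from $x$ to $x_n$ changes each envelope by $O(1/n)$ and adds $t_n$ to $n^3\ell_n$.

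For $(x,\alpha)\in\operatorname{epi}f$, the choice $t_n=-\alpha$ gives $f_n(x_n)\le\alpha+O(1/n)$.

For $(x,\alpha)\in\operatorname{epi}g$, take $t_n=\alpha-\bar h_n(x)$, which is $O(n)$ because $h$ is proper. This gives $g_n(x_n)\le\alpha+O(1/n)$.

For $(x,\alpha)\in\operatorname{epi}h$, take $t_n=-f(x)$. Then

$$f_n(x_n)\le f(x)+O(1/n),\qquad g_n(x_n)\le\max\{g(x),\,h(x)-f(x)\}+O(1/n).$$

The maximum equals $h(x)-f(x)$, so $(f_n+g_n)(x_n)\le\alpha+O(1/n)$. $\square$

Two questions are left open. The construction in Theorem 1.4 makes only the closures of the sums maximal, and we have not determined which limits remain for such pairs when the sums themselves must be maximal. We also do not know what replaces Theorem 1.3 for three or more summands, where several skew mappings can cancel at once.

### REFERENCES

[1] H. Attouch, J.-B. Baillon and M. Théra, *Variational sum of monotone operators*, J. Convex Anal. 1 (1994), pp. 1–29.

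[2] H. Attouch, A. Moudafi and H. Riahi, *Quantitative stability analysis for maximal monotone operators and semi-groups of contractions*, Nonlinear Anal. 21 (1993), pp. 697–723.

[3] J. M. Borwein, Y. Lucet and B. Mordukhovich, *Compactly epi-Lipschitzian convex sets and functions in normed spaces*, J. Convex Anal. 7 (2000), pp. 375–393.

[4] Y. García and M. Lassonde, *Limits of sequences of maximal monotone operators*, arXiv:1101.5574, 2011.

[5] L. McLinden and R. C. Bergstrom, *Preservation of convergence of convex sets and functions in finite dimensions*, Trans. Amer. Math. Soc. 268 (1981), pp. 127–142.

[6] T. Pennanen, J. P. Revalski and M. Théra, *Graph-distance convergence and uniform local boundedness of monotone mappings*, Proc. Amer. Math. Soc. 131 (2003), pp. 3721–3729.

[7] T. Pennanen, R. T. Rockafellar and M. Théra, *Graphical convergence of sums of monotone mappings*, Proc. Amer. Math. Soc. 130 (2002), pp. 2261–2269.

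[8] J.-P. Penot and C. Zălinescu, *On the convergence of maximal monotone operators*, Proc. Amer. Math. Soc. 134 (2006), pp. 1937–1946.

[9] R. T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc. 149 (1970), pp. 75–88.

[10] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer-Verlag, 1998.

[11] S. Simons, *Minimax and Monotonicity*, Lecture Notes in Math. 1693, Springer-Verlag, 1998.

[12] S. Simons and C. Zălinescu, *Fenchel duality, Fitzpatrick functions and maximal monotonicity*, J. Nonlinear Convex Anal. 6 (2005), pp. 1–22.

[13] A. Weinstein, *Symplectic categories*, Port. Math. 67 (2010), pp. 261–278; arXiv:0911.4133.

[14] E. Zeidler, *Nonlinear Functional Analysis and its Applications II/B*, Springer-Verlag, 1990.
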